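# SPARSE RECOVERY WITH ADVERSARIAL ATOMS: ADDITIVE OR MULTIPLICATIVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for efficient sparse recovery usually assume that the whole dictionary is well conditioned. This assumption breaks when the dictionary contains adversarial samples. We study recovery of an $s$-sparse signal when $q$ of the $n$ atoms, at unknown positions, are chosen by an adversary who sees the other atoms, the signal and the noise.

We propose CAPS (Collaborative Atom Pooling by Sampling), a polynomial-time method that needs $O(sq\log n)$ measurements when the remaining atoms are Gaussian. Its error bound is independent of the conditioning of the dictionary and of the dynamic range of the signal. In contrast, one adversarial atom defeats $\ell_1$ minimization, Bagging and joint-sparse bootstrapping, for every choice of their parameters.

For $q\le s$ we prove a matching lower bound for low-degree polynomials, including the logarithmic factor. Exhaustive search needs only $O(s\log n)$ measurements for any $q$. In this model of computation, adversarial atoms therefore have a multiplicative cost that is purely computational. For signals that avoid the adversarial atoms, we also obtain running time $\exp(\widetilde O(1+sq/m))$ from $m$ measurements. This exponent matches the degree lower bound up to logarithms when $q\le s^{1/2-\varepsilon}$.

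## 1 INTRODUCTION

Compressed sensing recovers an $s$-sparse vector $x^\star\in\mathbb R^n$ from measurements $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$ and $z$ is noise. The standard method is $\ell_1$ minimization (Tibshirani, 1996). It succeeds under the Restricted Isometry Property (RIP) (Candès, 2008), which Gaussian matrices satisfy with $O(s\log n)$ rows (Baraniuk et al., 2008).

In sparse-representation classification (Wright et al., 2009), the columns of $A$, called atoms, are training samples. Some of them may resemble the test sample more closely than the correct atoms do. Anonymous (n.d.) calls these *adversarial samples* and reports experiments in which JOBS (Liu et al., 2018), a joint-sparse version of Bagging (Breiman, 1996), resists them. The error bounds in that paper assume the RIP for all atoms together, so they do not cover this situation. We ask how many measurements an efficient method needs to withstand $q$ such atoms.

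Much more is known about adversarial measurements. Corrupting $q$ entries of $y$ has an additive cost (Li, 2013). Corrupted rows and added rows were studied by Chen et al. (2013) and Kelner et al. (2023b). For adversarial columns, the closest results restrict the adversary. Buhai (2025) requires the atoms of the support to be randomly rotated relative to the others, and Chandrasekaran et al. (2025) require a random support. Kelner et al. (2023a; 2024) treat Gaussian rows whose covariance has a few outlying eigenvalues or latent factors. Their rescaled Lasso needs a number of measurements quadratic in $s$, and they give low-degree evidence that this is unavoidable in their setting. Best subset selection works for every dictionary (Raskutti et al., 2011), but takes time $n^{O(s)}$.

In this paper we allow $q$ completely arbitrary atoms and identify $sq\log n$ as the number of measurements needed. To our knowledge, no earlier polynomial-time method tolerates a polynomially growing number of arbitrary atoms with a number of measurements subquadratic in $s$. Table 1 compares the methods.

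| Method | Measurements | Time | Signals |
|---|---|---|---|
| $\ell_1$ min., Bagging, JOBS | fail at $q=1$ | polynomial | see Section 3 |
| Best subset | $O(s\log n)$ | $n^{O(s)}$ | all |
| CAPS | $O(sq\log n)$ | polynomial | all |
| Branching CAPS | $m\ge C(s+q)\log^2n$ | $\exp\widetilde O(1+sq/m)$ | honest |

Table 1: Recovery with Gaussian honest atoms and $q$ adversarial atoms. The last row is for inverse-polynomial accuracy.

**NOTATIONS:** The atoms $a_1,\dots,a_n$ are scaled to unit length. An unknown set $B$ of at most $q$ atoms is *adversarial*, where $q\ge1$. The other atoms form the *honest* set $H$. A signal is *honest* if its support lies in $H$. Unless stated otherwise, signals may use adversarial atoms too.

We write $A_I$ for the columns indexed by $I$ and $P_I$ for the projection onto their span. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are absolute constants. Given an integer $N$, put

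$$\eta=0.01,\qquad \mu=\eta/\sqrt N,\qquad \nu=\max_{|I|\le2N}\|P_Iz\|\le\|z\|.$$

To *draw from the top $k$* of a list of nonnegative scores means to keep the $k$ largest and select one with probability proportional to its score. Nothing is selected if all scores vanish. Running times count real arithmetic and standard linear algebra operations.

**The proposed method:** CAPS takes $N=2100sq$ and has three steps.

First, find a maximal matching in the graph that joins distinct $i,j$ when $|\langle a_i,a_j\rangle|>\mu$. Let $F$ be the set of matched atoms.

Second, grow a set $T$, initially empty. Call $F\cup T$ the *pool*. Put $P=P_{F\cup T}$ and $r=(I-P)y$. Let $U$ be the span of the eigenvectors of $A_TA_T^\top$ that lie in the range of $P$ and have eigenvalue less than $1/2$. Let $P_U$ be the projection onto $U$. Make three draws among the atoms outside the pool:

1. Draw an atom $j$ from the top $N$ scores $\langle a_j,r\rangle^2$.
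2. Draw an atom $j$ from the top $N$ scores $\|P_Ua_j\|^2$.
3. Draw an ordered pair $i\ne j$ from the top $\min(s,q)^2$ scores $\langle A_T^\top a_i,A_T^\top a_j\rangle^2$.

Add the drawn atoms to $T$ and update $P,r,U$. Perform $520sq$ such iterations.

Finally, return a least squares solution $\widehat x$ supported on the pool.

The first draw is a randomized greedy step, in the spirit of Elad & Yavneh (2009). It is not enough, because the pool can imitate the missing part of the signal to arbitrary precision and so erase it from the residual. The second draw uses a subspace score, as in joint-sparse recovery (Lee et al., 2012). Although the pool has order $sq$ atoms, we show that it can imitate missing honest atoms only through $U$, which has dimension at most $3q$. The third draw handles imitation of missing adversarial atoms.

## 2 THEORETICAL RESULTS

### 2.1 Regularity of the Honest Atoms

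**Definition 1 (Regularity).** A matrix $G$ with unit columns $g_j$ is *$N$-regular* if:

- **(R1)** $\|G_J^\top G_J-I\|\le\eta$ whenever $|J|\le N$.
- **(R2)** $|\langle g_i,g_j\rangle|\le\mu$ whenever $i\ne j$.
- **(R3)** For every $T$ with $|T|\le N$, and every set $E$ of at most $N$ ordered pairs of distinct indices outside $T$,
$$\sum_{(i,j)\in E}\langle G_T^\top g_i,G_T^\top g_j\rangle^2\le\eta^2.$$

The first two conditions are the usual RIP and incoherence. The third is needed only for signals that use adversarial atoms.

**Proposition 2 (Gaussian atoms are regular).** *If $m\ge CN\log n$, a matrix of at most $n$ independent normalized Gaussian columns is $N$-regular with probability at least $1-1/n$.*

The proof is in Appendix 5.

### 2.2 Correctness and Noisy Recovery for CAPS

In the next theorem $A$, $x^\star$ and $z$ are deterministic. The probability is over the draws only.

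**Theorem 3 (CAPS: error bound).** *Let $N=2100sq$ and let $A_H$ be $N$-regular. Let $y=Ax^\star+z$ with $\|x^\star\|_0\le s$. CAPS runs in polynomial time and its pool has at most $N$ atoms. With probability at least $1-e^{-s}$,*

$$\|x^\star_{(F\cup T)^c}\|\le10\nu,\qquad \|A\widehat x-Ax^\star\|\le12\nu. \tag{1}$$

*For honest signals, (R1) and (R2) suffice.*

**Corollary 4 (CAPS: Gaussian honest atoms).** *Suppose the honest atoms are Gaussian and $m\ge Csq\log n$. For any choice of the adversarial atoms, each of the following holds with probability at least $1-e^{-s}-2/n$.*

1. *If $z=0$, the pool contains the support of $x^\star$. If also every $N$ atoms are linearly independent, then $\widehat x=x^\star$.*
2. *If $z\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, then $\|A\widehat x-Ax^\star\|^2\le C\sigma^2sq\log n$.*

Both results are proved in Appendix 6. Exact recovery requires some independence condition, since an adversarial atom could duplicate an honest one. No quantitative form of it is used.

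The pool size in Theorem 3 is optimal up to a constant. To see this, insert atoms proportional to $y-Av_1,\dots,y-Av_q$, where the $v_i$ have disjoint honest supports of size $s-1$. Then $y$ has $q$ disjoint $s$-sparse representations. A pool that contains each with probability at least $1/2$ has expected size at least $sq/2$.

### 2.3 Noisy Recovery with Fewer Measurements

Replacing the draws by a search over short combinations of vectors trades time for measurements. We call this variant Branching CAPS. It is defined and analyzed in Appendix 7.

**Theorem 5 (Branching CAPS: error bound).** *Let $1\le t\le q$ and $R\ge1$ be integers, and put*

$$N=3R\,\lceil4000(s+q+sq/t)\rceil.$$

*Suppose $A_H$ satisfies (R1) and (R2). For every honest $s$-sparse $x^\star$ and every $z$, Branching CAPS returns an $N$-sparse $\widehat x$, in deterministic time $n^{O(tR)}\operatorname{poly}(m)$, such that*

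$$\|A\widehat x-Ax^\star\|\le24\nu+2^{1-R}\|x^\star\|. \tag{2}$$

Ding et al. (2024) obtained a trade-off of this type for sparse principal component analysis in a planted model. Here the inserted atoms are arbitrary.

### 2.4 Lower Bound for Low-Degree Methods

We now construct a hard adversary. Columns are left unnormalized in this subsection.

Fix integers $q\le s$ and $\beta\ge2$, and put $n=\beta(q^2+s^2)$. Split the indices into a set $\mathcal N_1$ made of $q$ blocks of size $\beta q$, and a set $\mathcal N_2$ made of $s$ blocks of size $\beta s$. Choose one index uniformly from each block. This gives $B\subset\mathcal N_1$ and $S\subset\mathcal N_2$. Put

$$\xi=\mathbf 1_B/\sqrt q,\qquad \omega=\mathbf 1_S/\sqrt s,\qquad \delta=(\beta s)^{-1/2},\qquad \rho=\sqrt{1-\delta^2}.$$

Let $G\in\mathbb R^{m\times n}$ and $g,\zeta\in\mathbb R^m$ have independent standard normal entries. The *planted* distribution $\mathbb P$ is

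$$A=G+(\rho G\omega+\delta g-G\xi)\xi^\top,\qquad y=g+\sigma\zeta. \tag{3}$$

Only the columns in $B$ have been changed. We have $y=Ax^\star+\sigma\zeta$ for the $2s$-sparse vector $x^\star=(\xi-\rho\omega)/\delta$. The *null* distribution $\mathbb Q$ has the same $y$, but $A=G$.

The same construction gives an honest signal. The invertible linear change of data

$$y\ \longmapsto\ \frac{A\mathbf 1_{\mathcal N_1}}{\delta\sqrt q}-y \tag{4}$$

replaces $x^\star$ by $(\mathbf 1_{\mathcal N_1\setminus B}/\sqrt q+\rho\omega)/\delta$. This vector vanishes on $B$, and it is $2s$-sparse when $\beta q^2\le s$.

**Theorem 6 (Low-degree lower bound).** *Let $\sigma\ge0$ and $D(m+D)\le\frac14sq\log^2\beta$. Every polynomial $f(A,y)$ of degree at most $D$ satisfies*

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le6\beta^{-1/2}\operatorname{Var}_{\mathbb Q}f. \tag{5}$$

Any useful estimator must distinguish these two distributions, whether or not its output is sparse.

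**Proposition 7 (Estimation implies detection).** *Let $0<\sigma\le1/10$ and $m\to\infty$. In model (3) with noise $z$ of level $\sqrt2\sigma$, suppose an estimator returns $\widehat f$ with $\|\widehat f-Ax^\star\|\le\|z\|/5$ with probability $1-o(1)$. Then one call to it distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$. The same holds for the honest version (4).*

The proofs are in Appendix 8. Hiding a regression problem behind a sparse near-dependence is an idea of Kelner et al. (2024). Our dependence has two sides of sizes $q$ and $s$, as in sparse canonical correlation analysis, whose low-degree limits were studied by Laha & Mukherjee (2023). This lets the adversary alter only the smaller side.

### 2.5 Key Parameters $(m,q)$ from Theoretical Analysis

Fix $\varepsilon>0$, take $\beta=\lfloor s^\varepsilon\rfloor$, and let $s\to\infty$. Padding with Gaussian columns extends Theorem 6 to all $n$ with $s^{2+2\varepsilon}\le n\le s^{O(1)}$. For $m\ge s\log n$, it excludes polynomials of degree up to

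$$D\asymp\frac{sq\log^2n}{m}. \tag{6}$$

**Polynomial time.** If $m=o(sq\log n)$, then $D/\log n\to\infty$. Degree $O(\log n)$ is the standard proxy for polynomial time (Kunisky et al., 2019). If $m\ge Csq\log n$, Corollary 4 achieves the accuracy required in Proposition 7. The bounds thus agree up to constants for all $q\le s$. For $q\le s^{1/2-\varepsilon}$, they agree even on honest signals.

**More time.** For honest signals and $m\ge C(s+q)\log^2n$, apply Theorem 5 with $R=O(\log n)$ and $t=O(1+sq\log^2n/m)$. The running time is $\exp O(\log^2n+sq\log^4n/m)$. For $q\le s^{1/2-\varepsilon}$ and $m\le sq\log n$, its exponent agrees with (6) up to logarithmic factors.

**Scope.** Theorem 6 is unconditional for polynomials, but it is only evidence about general algorithms. Some general forms of the low-degree conjecture are false (Buhai et al., 2025). Lattice methods can also exploit noiseless data with discrete coefficients (Zadik & Gamarnik, 2018), which is why (3) includes noise.

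For $q>s$ we have no matching lower bound. The following reduction holds for all $q$.

**Proposition 8 (Connection to decoding).** *Suppose an algorithm recovers every $s$-sparse signal from $m$ noiseless measurements, given Gaussian honest atoms, $q$ adversarial atoms, and the promise that every $m$ atoms are independent. Then it corrects $s$ errors, with the same success probability, in every real linear code of dimension $q$ and minimum distance greater than $m$.*

The proof is in Appendix 9. The best general polynomial-time decoders known to us need distance of order $sq/\log n$ (Berman & Karpinski, 2002; Alon et al., 2009). A polynomial improvement of Corollary 4(1) would improve on them.

## 3 AN ADVERSARIAL EXAMPLE FOR $\ell_1$ MINIMIZATION, BAGGING AND JOBS

In place of simulations, we compare the methods on an example that can be analyzed exactly. Given row samples $\mathcal I_1,\dots,\mathcal I_K$, JOBS minimizes

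$$\lambda\|X\|_{1,2}+\tfrac12\sum_{k=1}^K\|y[\mathcal I_k]-A[\mathcal I_k]x_k\|^2 \tag{7}$$

and averages the columns $x_k$ of the solution. Here $\|X\|_{1,2}$ is the sum of the Euclidean norms of the rows. The Lasso is the case $K=1$, and Bagging averages Lasso solutions.

**Proposition 9 (One atom suffices).** *Let $G$ be $2100s$-regular, with at least $m\ge2100s$ columns, every $m$ of them independent. Let $x^\star$ have $s$ nonzero entries, each $\pm1/\sqrt s$, and let $y=Gx^\star$. One can add a single atom so that:*

1. *For every $\lambda>0$ and all row samples, each output $\widehat x$ of the Lasso, Bagging or JOBS satisfies $\|\widehat x-x^\star\|\ge1-2/\sqrt s$.*
2. *CAPS returns $x^\star$ with probability at least $1-e^{-s}$.*

The proof is in Appendix 9. The zero vector has error $1$, so the three classical methods recover almost nothing. The robustness observed for JOBS on face images must therefore depend on the particular adversarial samples used.

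## 4 CONCLUSION

We studied sparse recovery when part of the dictionary is chosen by an adversary. The main findings are: (i) $O(sq\log n)$ measurements suffice in polynomial time, with no condition on the $q$ adversarial atoms. (ii) For $q\le s$, this is optimal in the low-degree model, although exhaustive search pays nothing for these atoms. (iii) For honest signals, fewer measurements suffice in time $\exp\widetilde O(1+sq/m)$. (iv) Bagging and JOBS, which resample the measurements, do not protect against even one worst-case atom.

## REFERENCES

N. Alon, R. Panigrahy, and S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. In *APPROX-RANDOM*, 2009.

Anonymous. Sparse recovery via bootstrapping: Collaborative or independent? Manuscript under double-blind review, n.d.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approx.*, 28(3):253–263, 2008.

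P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. In *SODA*, 2002.

L. Breiman. Bagging predictors. *Machine Learning*, 24(2):123–140, 1996.

R.-D. Buhai. Lasso and partially-rotated designs. arXiv:2505.11093, 2025.

R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

E. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346(9):589–592, 2008.

G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

Y. Chen, C. Caramanis, and S. Mannor. Robust sparse regression under adversarial corruption. In *ICML*, 2013.

Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

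M. Elad and I. Yavneh. A plurality of sparse representations is better than the sparsest one alone. *IEEE Trans. on Info. Theory*, 2009.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. In *NeurIPS*, 2023a.

J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random sparse recovery in nearly-linear time. In *COLT*, 2023b.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

N. Laha and R. Mukherjee. On support recovery with sparse CCA: Information theoretic and computational limits. *IEEE Trans. on Info. Theory*, 2023.

K. Lee, Y. Bresler, and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. on Info. Theory*, 2012.

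X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constructive Approx.*, 2013.

L. Liu, S. P. Chin, and T. D. Tran. JOBS: Joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. on Info. Theory*, 2011.

R. Tibshirani. Regression shrinkage and selection via the Lasso. *J. of the Royal Stat. Society, Series B*, 58:267–288, 1996.

J. Wright, A. Yang, A. Ganesh, S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE Trans. on Pattern Anal. Mach. Intelligence*, 31(2):210–227, 2009.

I. Zadik and D. Gamarnik. High dimensional linear regression using lattice basis reduction. In *NeurIPS*, 2018.

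## APPENDIX

## 5 PROOF OF PROPOSITION 2

For $m\ge CN\log n$, a matrix with independent $\mathcal N(0,1/m)$ entries has RIP constant of order $2N$ at most $\eta/3$, with probability at least $1-2e^{-cm}$ (Baraniuk et al., 2008). After normalizing the columns, this gives (R1), even for $|J|\le2N$. The normalized columns are independent and uniform on the sphere. Thus $\Pr(|\langle g_i,g_j\rangle|>\mu)\le2e^{-m\mu^2/2}$, and a union bound gives (R2).

For (R3), fix $T$ and $E$, and let $J$ be the set of indices occurring in $E$. Fix a matrix $X$ supported on $E$ with $\|X\|_F=1$. Condition on $G_J$, assuming that $\|G_J\|^2\le2$ and that (R2) holds within $J$. Then $Y=\frac12G_J(X+X^\top)G_J^\top$ satisfies $\|Y\|_F\le2$ and $|\operatorname{tr}Y|\le\mu\sqrt N\le1$. With $Y_0=Y-(\operatorname{tr}Y/m)I$,

$$\sum_EX_{ij}\langle G_T^\top g_i,G_T^\top g_j\rangle=\sum_{l\in T}g_l^\top Yg_l\le\frac Nm+\sum_{l\in T}g_l^\top Y_0g_l.$$

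A standard Gaussian vector $\gamma$ has independent length and direction, and $\mathbb E\|\gamma\|^2=m$. Jensen's inequality therefore gives

$$\mathbb E\exp\Big(\frac m8g_l^\top Y_0g_l\Big)\le\mathbb E\exp\Big(\frac18\gamma^\top Y_0\gamma\Big)\le e^{1/8}.$$

The last step uses $\operatorname{tr}Y_0=0$, $\|Y_0\|_F\le2$, and $\mathbb Ee^{a(\gamma_1^2-1)}\le e^{2a^2}$ for $|a|\le1/4$.

Since $N/m\le\eta/4$, the sum over $E$ exceeds $\eta/2$ with conditional probability at most $\exp(N/8-m\eta/32)$. Take a union bound over $T$, $E$, and a $1/2$-net of the matrices $X$. There are $n^{O(N)}$ choices in all. The norm of a vector is at most twice its largest inner product with the net, so (R3) follows. ∎

## 6 PROOFS OF THEOREM 3 AND COROLLARY 4

**Lemma 10 (Drawing).** *Suppose every set of at most $N$ scores has sum at most $\Lambda$. Suppose a set $S'$ of at most $s$ items has total score at least $\lambda>0$, and $s\Lambda/N\le\lambda/2$. Then a draw from the top $N$ lands in $S'$ with probability at least $\lambda/(2\Lambda)$.*

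*Proof.* Each discarded score is at most $\Lambda/N$. So $S'$ keeps score at least $\lambda/2$, out of a total of at most $\Lambda$. ∎

**Lemma 11 (The pool).** *Assume (R1) and (R2). Then $|F|\le2q$, and distinct atoms outside $F$ have inner product at most $\mu$ in absolute value. If $|T|\le N$, then $\dim U\le3q$, and any $N$ of the scores $\|P_Ua_j\|^2$ sum to at most $4.1q$.*

*Proof.* By (R2), every edge meets $B$, so the matching has at most $q$ edges. By maximality, no edge lies outside $F$.

By (R1), the matrix $A_TA_T^\top\succeq A_{T\cap H}A_{T\cap H}^\top$ has at least $|T|-q$ eigenvalues of size at least $1-\eta$. The range of $P$ has dimension at most $|T|+2q$. Hence $\dim U\le3q$.

For a set $J$ of at most $N$ honest atoms, $\|P_UA_J\|_F^2\le3q(1+\eta)$. Adversarial atoms contribute at most $q$ more. ∎

**Proof of Theorem 3.** Each iteration adds at most four atoms, so $|F\cup T|+s\le N$ throughout. The running time is clearly polynomial.

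At a given iteration, let $S'$ be the part of the support of $x^\star$ outside the pool. Put $v=x^\star_{S'}$ and $u=A_{S'}v$, so that $r=(I-P)(u+z)$. Call the pool *unfinished* if $\|v\|>10\nu$.

Consider an unfinished pool. The draws are invariant under scaling of $y$, so we may assume $\|v\|=1$ and $\nu<0.1$. The honest block of $A_{S'}^\top A_{S'}-I$ has norm at most $\eta$. There are at most $2sq$ other entries, each at most $\mu$ in absolute value. Therefore

$$0.98\le\|u\|^2\le1.02. \tag{8}$$

Similarly, (R1) and Lemma 11 give

$$\|A_T^\top A_{S'\cap H}\|\le\eta+\mu\sqrt{sq}\le0.02. \tag{9}$$

One of the following three cases applies.

*Case 1: $\|(I-P)u\|\ge1/2$.* The vector $u^\perp=(I-P)u$ lies in the span of the pool and $S'$. Hence

$$\|A_{S'}^\top r\|\ge\langle u,r\rangle\ge\|u^\perp\|(\|u^\perp\|-\nu)\ge0.2.$$

For any set $J$ of at most $N$ atoms, put $P'=P_{F\cup T\cup J}$. Then $A_J^\top r=A_J^\top P'r$, and

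$$\|P'r\|=\|(P'-P)(u+z)\|\le\|u\|+\nu\le1.11. \tag{10}$$

Treating honest and adversarial atoms separately gives $\|A_J^\top r\|^2\le(1.01+q)1.11^2\le2.5q$. Apply Lemma 10 with $\lambda=0.04$ and $\Lambda=2.5q$. The first draw lands in $S'$ with probability at least $1/(125q)$.

*Case 2: $\|(I-P)u\|<1/2$ and $\|A_T^\top u\|\le1/2$.* By (8), $\|Pu\|^2\ge0.73$. The component of $u$ on eigenvalues of $A_TA_T^\top$ of size at least $1/2$ has squared norm at most $2\|A_T^\top u\|^2\le1/2$. Thus

$$\sum_{j\in S'}\|P_Ua_j\|^2\ge\|P_Uu\|^2\ge0.23.$$

By Lemmas 10 and 11, the second draw lands in $S'$ with probability at least $1/(125q)$.

*Case 3: $\|(I-P)u\|<1/2$ and $\|A_T^\top u\|>1/2$.* By (9), this case cannot occur for an honest signal.

Write $M_{ij}=\langle A_T^\top a_i,A_T^\top a_j\rangle$ and $B'=S'\cap B$. Equation (9) gives $\|A_T^\top A_{B'}v_{B'}\|\ge0.48$. For $i\in B'$ we have $M_{ii}\le|T|\mu^2\le\eta^2$. By Cauchy–Schwarz,

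$$\sum_{i,j\in B',\ i\ne j}M_{ij}^2\ge(0.48^2-\eta^2)^2\ge0.05.$$

This sum has at most $\min(s,q)^2$ terms. So the scores kept in the third draw total at least $0.05$.

Let $E$ be the set of kept pairs with both atoms honest. Split each $M_{ij}$ into the contributions of $T\cap H$ and $T\cap B$. The first is controlled by (R3), and the second is at most $q\mu^2$ in absolute value. Hence

$$\Big(\sum_EM_{ij}^2\Big)^{1/2}\le\eta+sq\mu^2\le0.02.$$

The third draw therefore adds a new adversarial atom with probability at least $1/2$.

*Counting iterations.* The norm $\|v\|$ never increases. If the final pool is unfinished, so were all earlier pools, and one of the following happened:

- Cases 1 and 2 occurred at least $500sq$ times, and fewer than $s$ of the first $500sq$ such iterations added a support atom.
- Case 3 occurred at least $20sq$ times, and at most $q$ of the first $20sq$ such iterations added an adversarial atom.

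The success probabilities above hold conditionally on the past. Comparison with binomial variables and Chernoff's inequality bound the two events by $e^{-9s/8}$ and $e^{-4s}$. Their sum is at most $e^{-s}$.

Otherwise $\|v\|\le10\nu$. Since $A\widehat x-Ax^\star=Pz-(I-P)u$ and $\|u\|\le1.01\|v\|$, the second bound in (1) follows. ∎

**Proof of Corollary 4.** Apply Proposition 2 and Theorem 3. If $z=0$, then $\nu=0$, so the pool contains the support. If its atoms are independent, least squares returns $x^\star$.

For Gaussian noise, use Gaussian concentration and a union bound over at most $n^{2N}$ subspaces of dimension at most $2N$. This gives $\nu\le C\sigma\sqrt{N\log n}$ with probability at least $1-1/n$. ∎

## 7 PROOF OF THEOREM 5

**The algorithm.** Put $N_0=\lceil4000(s+q+sq/t)\rceil$. Compute $F$ as in CAPS, and build a search tree of depth $R$ starting from $T=\emptyset$.

At each node, compute $r$ and $U$. Put $\bar r=r/\|A^\top r\|_\infty$, or $\bar r=0$ if $A^\top r=0$. The *candidates* are the atoms of $T$ and the vectors of an orthonormal basis of $U$. A *probe* is a vector $h=\gamma\bar r+h'$, where:

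- $\gamma\in[0,2]$ is a multiple of $0.01/\sqrt n$;
- $h'$ belongs to a fixed $0.01$-net of the ball of radius $8\sqrt q$ in the span of at most $t$ candidates.

Using grids for the nets gives $n^{O(t)}$ probes. Each probe defines a child by adding two sets of atoms from outside the pool. These are the $N_0$ atoms with largest $\|P_Ua_j\|$ and the $N_0$ atoms with largest $|\langle a_j,h\rangle|$. If fewer atoms remain, all are added.

Return the least squares solution at the leaf with the smallest residual. Every pool has at most $2q+2RN_0\le N-s$ atoms, and there are $n^{O(tR)}$ nodes.

**One child halves the missing part.** Use $S',v,u$ as in Appendix 6, and suppose $\|v\|>20\nu$. The children do not change when $y$ is scaled by a positive factor, so assume $\|v\|=1$. Since $S'\subset H$, we have $\|u\|^2\le1.01$.

Write $Pu=P_Uu+A_Tb$ with $b$ of minimal norm. The definition of $U$ gives $\|b\|^2\le2\|A_Tb\|^2$. Define

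$$h_0=P_Uu+A_{T\cap B}b_{T\cap B}=Pu-A_{T\cap H}b_{T\cap H}.$$

The first expression writes $h_0=\sum_i\alpha_ie_i$ with $\|\alpha\|^2\le2.1$. Here the $e_i$ are at most $4q$ candidates: the basis of $U$ and the atoms of $T\cap B$. The second expression gives $\|h_0\|\le2.5$ and

$$r+h_0=u+(I-P)z-A_{T\cap H}b_{T\cap H}.$$

By (R1) and the definition of $\nu$,

$$\|A_{S'}^\top(r+h_0)-v\|\le0.01+1.01\nu+0.01\|b\|\le0.08. \tag{11}$$

Let $S''$ consist of the atoms of $S'$ that are not among the $N_0$ with largest $\|P_Ua_j\|$. By Lemma 11, each $j\in S''$ satisfies

$$\sum_i\langle e_i,a_j\rangle^2\le4.1q/N_0+q\mu^2\le5q/N_0.$$

We shorten $h_0$ by Maurey's sampling argument (Pisier, 1981). Let $\widetilde h$ be the average of $t$ independent vectors, each equal to $\alpha_ie_i/p_i$ with probability $p_i=\alpha_i^2/\|\alpha\|^2$. If $\alpha=0$, put $\widetilde h=0$. Then $\widetilde h$ has mean $h_0$ and covariance at most $(2.1/t)\sum_ie_ie_i^\top$. By Markov's inequality, some realization satisfies both

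$$\|A_{S''}^\top(\widetilde h-h_0)\|^2\le\frac{33sq}{tN_0}\le\frac{33}{4000},\qquad \|\widetilde h-h_0\|^2\le\frac{27q}{t}.$$

In particular, $\|\widetilde h\|\le8\sqrt q$. As in (10), $\|A^\top r\|_\infty\le1.06$. So there is a probe $h=\gamma\bar r+h'$ with $\|h'-\widetilde h\|\le0.01$ and $\|A^\top(\gamma\bar r-r)\|\le0.01$. Together with (11), this gives

$$\|A_{S''}^\top h-v_{S''}\|\le0.2. \tag{12}$$

For any set $J$ of at most $N$ honest atoms, (R1) and the argument for (10) give

$$\|A_J^\top h\|^2\le\big(3.6+5.3\sqrt{q/t}\big)^2\le42(1+q/t).$$

At least $N_0/2$ of the atoms selected by $h$ are honest. Hence each atom $j$ left outside the new pool has $\langle a_j,h\rangle^2\le84(1+q/t)/N_0$. Any $s$ such scores sum to at most $0.04$. By (12), the part of $v$ outside the new pool has norm at most $0.2+0.2<1/2$.

**Selecting a leaf.** Some leaf therefore has $\|v\|\le\max(20\nu,2^{-R}\|x^\star\|)$. Its fit $f'$ has error

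$$e'=\|f'-Ax^\star\|\le22\nu+2^{1-R}\|x^\star\|.$$

Let $e=\|A\widehat x-Ax^\star\|$. The difference $A\widehat x-f'$ lies in the span of at most $2N$ atoms. Minimality of the residual gives

$$e^2-e'^2\le2\langle z,A\widehat x-f'\rangle\le2\nu(e+e').$$

Thus $e\le e'+2\nu$, which proves (2). ∎

## 8 PROOFS OF THEOREM 6 AND PROPOSITION 7

**Proof of Theorem 6.** Divide $y$ by $\sqrt{1+\sigma^2}$. Split each row of $(A,y)$ into its $\mathcal N_1$ part $a$ and the remainder $b$.

Under $\mathbb Q$, these are independent standard Gaussian vectors. Under $\mathbb P$, conditionally on $B$ and $S$, the rows are independent. Within a row, $a$ and $b$ are jointly Gaussian, each is standard, and

$$\mathbb E[ab^\top]=\xi w^\top,\qquad w=\big(\rho\omega,\ \delta/\sqrt{1+\sigma^2}\big).$$

Let $h_\alpha$ denote the orthonormal multivariate Hermite polynomials. Comparing coefficients in

$$\mathbb E\exp\Big(\langle a,p\rangle+\langle b,p'\rangle-\tfrac12\|p\|^2-\tfrac12\|p'\|^2\Big)=\exp\big(\langle\xi,p\rangle\langle w,p'\rangle\big)$$

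shows that $\mathbb E[h_\alpha(a)h_{\alpha'}(b)]$ vanishes unless $|\alpha|=|\alpha'|=d$. In that case it equals $d!\,\xi^\alpha w^{\alpha'}/\sqrt{\alpha!\,\alpha'!}$.

Let $(\widetilde\xi,\widetilde w)$ be an independent copy of $(\xi,w)$. Multiply the coefficients for the two copies and sum over $|\alpha|=|\alpha'|=d$. By the multinomial theorem, the result is $\langle\xi,\widetilde\xi\rangle^d\langle w,\widetilde w\rangle^d$.

There are $\binom{m+d-1}{d}$ ways to distribute $d$ among the $m$ rows. Expanding $f$ in the Hermite basis of $\mathbb Q$ and applying Cauchy–Schwarz therefore gives

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\sum_{1\le d\le D/2}\binom{m+d-1}{d}\,\mathbb E\langle\xi,\widetilde\xi\rangle^d\,\mathbb E\langle w,\widetilde w\rangle^d. \tag{13}$$

We have $\langle\xi,\widetilde\xi\rangle=Z_1/q$ and $0\le\langle w,\widetilde w\rangle\le(Z_2+1/\beta)/s$. Here $Z_1$ and $Z_2$ are the support overlaps, and each is binomial with mean $1/\beta$.

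Put $\theta=\frac12\log\beta$. Then $\mathbb Ee^{\theta Z_i}\le\exp(\beta^{-1/2})$. Since $x^d\le d!\,\theta^{-d}(e^{\theta x}-1)$ for $x\ge0$ and $d\ge1$,

$$\mathbb EZ_1^d\le2\beta^{-1/2}d!\,\theta^{-d},\qquad \mathbb E(Z_2+1/\beta)^d\le3\,d!\,\theta^{-d}.$$

The $d$-th term of the sum in (13) is thus at most

$$6\beta^{-1/2}\left(\frac{(m+d)d}{sq\theta^2}\right)^d\le6\beta^{-1/2}2^{-d}.$$

Summing over $d$ proves (5). ∎

**Proof of Proposition 7.** Given $(A,y)$, draw a fresh standard Gaussian vector $\zeta'$. Run the estimator on $y^+=y+\sigma\zeta'$, and put $e=y^+-\widehat f$. Declare the data planted if $\langle e,\zeta'\rangle>\frac12\|e\|\|\zeta'\|$.

Under $\mathbb P$, the total noise is $z=\sigma(\zeta+\zeta')$. Its angle with $\zeta'$ converges in probability to $45^\circ$. With probability $1-o(1)$, the angle between $e$ and $z$ is at most $\arcsin(1/5)<12^\circ$. So the test declares the data planted with probability $1-o(1)$.

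Under $\mathbb Q$, write

$$\zeta'=\frac{\sigma}{1+2\sigma^2}\,y^++\zeta'',$$

where $\zeta''$ is an isotropic Gaussian vector independent of $(A,y^+)$. It is also independent of $e$, so $|\langle e,\zeta''\rangle|=O_{\Pr}(\|e\|)$. The first term has norm at most $(\sigma+o_{\Pr}(1))\sqrt m$. Hence $\langle e,\zeta'\rangle\le(\sigma+o_{\Pr}(1))\|e\|\|\zeta'\|$, and the test declares the data null with probability $1-o(1)$.

For the honest version, apply (4) to $y^+$ before calling the estimator, and apply it again to the output. ∎

## 9 PROOFS OF PROPOSITIONS 8 AND 9

**Proof of Proposition 8.** After permuting coordinates, the code has a parity-check matrix $[I\mid W]$, where $W$ has $q$ columns. The distance assumption says that every $m$ of its columns are independent.

Draw a Gaussian matrix $G$ with $m$ rows and put $A=G[I\mid W]=[G\mid GW]$. This dictionary consists of Gaussian atoms and $q$ further atoms. Almost surely, every $m$ of them are independent. Multiplying the syndrome of the received word by $G$ gives $Ax^\star$, where $x^\star$ is the error vector. The assumed algorithm recovers it. ∎

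**Proof of Proposition 9.** Add a generic unit vector $b$ close to $y/\|y\|$. Every $m$ atoms of $A=[G\mid b]$ remain independent, so Theorem 3 gives the claim for CAPS.

Since $G$ has full row rank, we can take $b$ close enough that $y=\|y\|b+Gw$ with $\|w\|_1\le1/2$. By (R1), $\|y\|\le1.01$. Thus $y=Ax'$ for a vector $x'$ with $\|x'\|_1\le2$.

The matrix whose $K$ columns all equal $x'$ has zero loss in (7). So every minimizer satisfies $\|\widehat X\|_{1,2}\le2\sqrt K$. By Cauchy–Schwarz in each row, its column average satisfies $\|\widehat x\|_1\le2$. The same bound holds for each Lasso solution, and hence for Bagging.

Finally, $\|x^\star\|=1$ and $\|x^\star\|_\infty=1/\sqrt s$. Therefore

$$\|\widehat x-x^\star\|\ge1-\langle\widehat x,x^\star\rangle\ge1-2/\sqrt s.$$

∎
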